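# Leader Election in Constant Expected Time

Claude

*Autonomous unpublished manuscript*

### Test-and-Set from Registers with an Oblivious Adversary

**Abstract.** An *oblivious adversary* fixes the order in which processes take steps before any coin is flipped. Against such an adversary, $k$ asynchronous processes that share only read/write registers can elect a leader in $O(\log^* k)$ expected steps. That bound dates from 2012, and it has been open whether any dependence on $k$ is necessary.

We show that none is. From atomic multi-writer registers we build a leader election algorithm, and hence a linearizable one-shot test-and-set object, whose *slowest* process takes $O(1)$ expected steps under every oblivious schedule. The probability that some process takes more than $t$ steps decays exponentially in $t$, uniformly in $k$. Super-exponential decay is impossible even for two processes. The algorithm never errs and does not know $k$, but it uses an unbounded array of registers. For $n$ processes with $n$ known, a variant achieves constant expected time with $O(\log n)$ registers, which is asymptotically optimal. The main tool is a 13-step sifter in which each candidate races a secret random deadline, measured on a clock that the other processes advance.

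## 1 Introduction

Randomization lets asynchronous processes break symmetry without waiting for one another. The basic instance is *leader election*: every participant outputs `win` or `lose`, and exactly one wins. Up to two extra steps, this is the problem of implementing a test-and-set bit. It has no deterministic wait-free solution from read/write registers [18], and the cost of the known randomized solutions depends on what the scheduler can see.

Against an *adaptive* scheduler, which observes the coins, the best published bound for $k$ participants is $O(\log k)$ expected steps [1, 3]. An *oblivious* scheduler must commit to its choices in advance. Chen, Zilberstein, Myers, and Silva [9] recently developed a program logic for that model. They use it to verify a two-party election that terminates only because the scheduler cannot see the coins.

How much does obliviousness buy when there are many parties? Alistarh and Aspnes [2] achieved $O(\log\log n)$ expected steps for $n$ processes, and Giakkoupis and Woelfel [14, 15] achieved $O(\log^* k)$. To our knowledge the latter is the best published bound, and no super-constant lower bound has been found [4, 7].

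Both algorithms repeat a *sifter*, a short protocol that eliminates most participants but never all of them. The sifter of [15] reduces $k$ processes to about $\log k$, so it must be repeated $\log^* k$ times. Removing the remaining logarithm is delicate, because even an oblivious scheduler can hold every survivor just before it announces itself.

We introduce the *deadline sifter*, which takes constantly many steps and leaves $O(1)$ survivors in probability. A candidate survives if it announces itself before a secret, geometrically distributed deadline. If it beats the deadline by a full clock tick, the other processes can certify its survival, and everyone who comes later quits. The scheduler cannot aim for the one tick in which a candidate survives uncertified, since it does not know the deadline. The clocks are run by the crowd: whenever enough processes arrive to produce a new candidate, enough arrive to advance the clocks of the old ones. Our contributions are as follows.

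**A Constant-Step Sifter.** Sections 4 and 5 present a sifter that takes at most 13 steps and uses one-bit registers. Under every oblivious schedule, more than $z$ processes survive with probability $O(1/\sqrt z)$, whatever the number of participants (Theorem 4.1).

**Leader Election in Constant Expected Time.** Section 6.1 gives an election algorithm, using unboundedly many registers, whose expected maximum number of steps is $O(1)$ under every oblivious schedule. The maximum has an exponential tail (Theorem 6.2), matching the $4^{-t}$ lower bound of [15] up to the constant in the exponent.

**Test-and-Set in Any Context.** Section 6.2 shows that the bound holds for every call to the resulting one-shot object inside any obliviously scheduled program (Theorem 6.3).

**Optimal Space.** Section 6.3 obtains constant expected time for $n$ known processes from $O(\log n)$ registers of $O(\log n)$ bits (Theorem 6.5).

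Throughout, time means accesses to atomic multi-writer registers. All time bounds require obliviousness, whereas the outputs are correct in every execution. As usual for this problem, losers need not learn who won. Section 2 explains the ideas informally, and Sections 7 and 8 discuss related work and open questions.

## 2 Overview

### 2.1 Sifting by Levels

In the sifter of Giakkoupis and Woelfel, each process draws a *level* $x\ge 1$ with probability $2^{-x}$ and runs the following code.

```
flag[x] := 1
if flag[x+1] then lose else survive
```

A process of the highest level always survives. A survivor of level $x$ must start before the first process of level $x+1$, and in expectation at most two do so. But about $\log k$ levels are occupied, and when processes run one after another, each level contributes.

The survivors appear at a steady rate: $O(1)$ of them each time the number of started processes doubles. We call them *candidates*, and we think of each doubling as a generation.

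### 2.2 An Obstacle: Deciding Who May Leave

There are two natural ways to thin out the generations.

- A new candidate could *yield to the past*, quitting if an older one has announced its survival. The scheduler defeats this rule by delaying all announcements to the end.
- An old candidate could *yield to the future*, quitting if a higher level has appeared by the time it announces itself. The scheduler defeats this rule by running each generation to completion before the next begins.

Using both rules is unsafe, since two candidates may each quit on account of the other. A newcomer may quit only when it is *certain* that the older announcement came in time. That leaves a window in which the old candidate survives but nobody can tell. If the position of the window is known, the scheduler can hit it in every generation.

### 2.3 Secret Deadlines

We hide the window. Suppose that each level has a clock with ticks $0,1,2,\dots$, where tick 0 occurs when the next level appears. A candidate draws a deadline $d\ge1$ with probability $2^{-d}$ and announces itself by setting an *alarm* at position $d$ of its clock. It survives if the alarm precedes tick $d$. If the alarm even precedes tick $d-1$, then whoever produces tick $d$ sees the alarm first and can close the sifter.

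Suppose that ticks $0,\dots,w-1$ have occurred when the alarm is set, with $w\ge1$.

| Deadline | Outcome | Probability |
|---|---|---|
| $d<w$ | the candidate quits | $1-2^{1-w}$ |
| $d=w$ | it may survive unnoticed | $2^{-w}$ |
| $d>w$ | it survives, and the sifter will close | $2^{-w}$ |

The scheduler influences $w$, but it cannot make the second row likelier than the third. Nor can it stockpile candidates, because a candidate held for $w$ ticks survives with probability $O(2^{-w})$.

### 2.4 The Crowd Keeps Time

This plan needs the clocks to tick at least once per generation. No single process can find and advance all the relevant clocks in $O(1)$ steps. Instead, before checking whether it is a candidate, every process tries to produce one random tick of one random clock.

The scheduler does not know who the candidates are. To bring a candidate of generation $i$ to its check, it must push about $2^i$ processes through this helping step. That is enough to advance all the relevant clocks, and enough to discover an early alarm.

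## 3 Model and Specifications

### 3.1 Preliminaries

**Processes and Steps.** Processes have distinct identifiers and private independent coins. They share atomic multi-writer registers, initially 0. A *step* is one read or one write. Local computation and sampling are free, and a coin is drawn at the start of the step that first uses it. The instruction `idle` is a read whose result is discarded.

**Schedules.** An *oblivious schedule* is a fixed sequence of process identifiers. At time $t$, the process named by entry $t$ takes its next step, or does nothing if it has returned. The *participants* are the processes that occur in the schedule. We write $t_p(i)$ for the position of the $i$th occurrence of $p$. Our theorems bound the probability of events that are witnessed by a finite prefix of the execution, so it suffices to prove them for finite schedules.

**Distributions.** $\mathrm{Geo}(\theta)$ assigns probability $\theta(1-\theta)^{i-1}$ to each integer $i\ge1$.

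### 3.2 Sifters and Elections

In a *sifter*, each participant returns `survive` or `lose`. If all participants return, at least one must survive. In a *leader election*, each participant returns `win` or `lose`. At most one wins, and if all return, exactly one wins. These requirements must hold for all schedules and all coin outcomes.

We will chain protocols using the following observation.

**Lemma 3.1 (Sequencing).** *Suppose that processes run a protocol $A$, and that some of them, as determined by their results, then run a protocol $B$ with its own registers and coins. Under an oblivious schedule, conditioned on the coins of $A$, protocol $B$ runs under an oblivious schedule.*

*Proof.* Steps of $B$ do not affect $A$. So the coins of $A$ determine who enters $B$, and after how many steps. The remaining occurrences of those processes form a fixed schedule for $B$, whose coins are independent of the conditioning. ∎

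## 4 The Deadline Sifter

The sifter appears in Figure 1. Each numbered line is one step. Every register holds one bit and changes only from 0 to 1.

```
     draw x, d from Geo(1/2) and y, j from Geo(1/4), independently

 1   tick[x-1,0] := 1                  // start the clock one level down

 2   prev   := tick[y,j-1]             // help with tick j of clock y
 3   rung   := alarm[y,j]
 4   before := tick[y,j]
 5   if rung and not before then ack[y,j] := 1 else idle
 6   after  := tick[y,j]
 7   if rung and not after then done := 1 else idle
 8   if prev then tick[y,j] := 1 else idle

 9   if done then return lose
10   if tick[x,0] then return lose

11   alarm[x,d] := 1                   // race the deadline
12   late  := tick[x,d]
13   acked := ack[x,d]
     if late and not acked then return lose else return survive
```

**Figure 1.** The deadline sifter. We call $x$ the level and $d$ the deadline.

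**Theorem 4.1 (Deadline Sifter).** *Figure 1 is a sifter in which each process takes at most 13 steps. Let $K$ be the number of survivors and let $c_0=10400$. For every oblivious schedule and every real $z\ge1$,*
$$\mathbb P[K>z]\le \frac{c_0}{\sqrt z}.$$

Through the end of Section 5, and in the appendix, fix a finite nonempty schedule. Appending steps cannot decrease $K$, so we assume that each participant occurs at least 13 times. We write $x_p,d_p,y_p,j_p$ for the draws of $p$.

The `idle` instructions make both branches of each conditional consume one schedule entry. Consequently, if $p$ executes line $i$, it does so at time $t_p(i)$, regardless of all coins. Every participant executes lines 1–9.

### 4.1 Clocks

Let $C(x,j)$ be the time at which `tick[x,j]` is first set, or $\infty$ if it never is. For $x,j\ge1$, the code gives
$$
\begin{aligned}
C(x,0)&=\min\{t_q(1) : x_q=x+1\},\\
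C(x,j)&=\min\{t_q(8) : (y_q,j_q)=(x,j),\ t_q(2)>C(x,j-1)\}.
\end{aligned}\tag{4.1}
$$
Call $q$ a *starter* of clock $x$ if $x_q=x+1$, and a *helper* of clock $x$ if $y_q=x$. Three facts follow from (4.1), the last by induction on $j$.

- **(C1)** $C(x,j)$ is nondecreasing in $j$.
- **(C2)** The clocks do not depend on the deadlines.
- **(C3)** Deleting a starter or helper from (4.1) makes no tick earlier.

**Definition 4.2.** A participant $p$ is

- *fresh* if $C(x_p,0)>t_p(10)$;
- *timely* if it is fresh and $C(x_p,d_p)>t_p(11)$;
- *early* if it is fresh and $C(x_p,d_p-1)>t_p(11)$.

Let $G_p$ be the number of fresh participants of level $x_p$.

These notions ignore `done`, so they apply even when $p$ quits at line 9. By (C1), early implies timely. By (C2), $d_p$ is independent of $x_p$ and of the clocks. Therefore
$$
\mathbb P[p\text{ early}]
\ \ge\ \sum_{d\ge2}2^{-d}\,\mathbb P[p\text{ fresh},\ C(x_p,d-1)>t_p(11)]
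\ =\ \tfrac12\,\mathbb P[p\text{ timely}].
\tag{4.2}
$$

### 4.2 Properties of Every Execution

**Lemma 4.3 (Someone Survives).** *If all participants return, at least one survives.*

*Proof.* Suppose that `done` is never set, and let $p$ have the maximum level. Clock $x_p$ has no starter, so none of its ticks is ever set. Hence $p$ passes lines 9 and 10, reads `late` $=0$, and survives.

Otherwise some $q$ sets `done`. It read `rung` $=1$, so some $p$ with $(x_p,d_p)=(y_q,j_q)$ executed line 11. It also read `after` $=0$, hence `before` $=0$, so it wrote the acknowledgment at line 5. If $p$ reads `late` $=0$, it survives. If $p$ reads `late` $=1$, that read comes after line 6 of $q$. Then $p$ reads `acked` $=1$ and survives. ∎

**Lemma 4.4 (Survivors Have Timely Witnesses).** *$K\le\sum_p G_p$, where $p$ ranges over the timely participants that pass line 9.*

*Proof.* A survivor $q$ is fresh, so it suffices to find a timely $p$ of the same level that passes line 9. If $q$ reads `late` $=0$, take $p=q$. Otherwise some helper acknowledged position $(x_q,d_q)$. That helper saw the alarm set and afterwards saw the tick unset. So some $p$ with $(x_p,d_p)=(x_q,d_q)$ executed line 11 before time $C(x_p,d_p)$. This $p$ passed lines 9 and 10, and is timely. ∎

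**Lemma 4.5 (Early Alarms Close the Sifter).** *Let $p$ be early, and let $q$ satisfy $(y_q,j_q)=(x_p,d_p)$ and $t_q(1)>t_p(11)$. Then* `done` *is set before time $t_q(8)$.*

*Proof.* If $p$ quits at line 9, then `done` is already set. Otherwise $p$, being fresh, sets its alarm at time $t_p(11)<C(x_p,d_p-1)$. Thus $q$ reads `rung` $=1$. If $q$ reads `after` $=0$, it sets `done` at line 7.

If instead $q$ reads `after` $=1$, let $q'$ be the first writer of tick $(x_p,d_p)$, so that $t_{q'}(8)<t_q(6)$. Since $q'$ read `prev` $=1$, its line 2 came after the alarm, and it read `rung` $=1$. Since it is the first writer, it read `after` $=0$. Hence $q'$ set `done` at line 7. ∎

## 5 Counting Survivors

### 5.1 Epochs

We now make the generations of Section 2 precise. The definition depends only on the schedule.

**Definition 5.1 (Epochs).** Let $T_1=\min_p t_p(8)$. Given a finite $T_i$, let $N_i$ be the number of processes with $t_p(1)\le T_i$. Let $T_{i+1}$ be the earliest time by which $N_i$ processes with $t_p(1)>T_i$ have executed line 8, and call the set $H_{i+1}$ of those processes a *crew*. If there is no such time, put $T_{i+1}=\infty$ and $R=i$.

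Each member of $H_{i+1}$ does all its helping in the interval $(T_i,T_{i+1}]$. We have $N_1\ge1$, and
$$|H_{i+1}|=N_i,\qquad N_{i+1}\ge2N_i\qquad(1\le i<R).\tag{5.1}$$
For $1\le i\le R$, let $Q_i=\{p: T_i<t_p(9)\le T_{i+1}\}$. These sets partition the participants, since $t_p(9)>T_1$ for every $p$. At most $N_i$ members of $Q_i$ start by time $T_i$. The others start after $T_i$ and execute line 8 by $T_{i+1}$, so there are at most $N_i$ of them too. Hence
$$|Q_i|\le 2N_i.\tag{5.2}$$

### 5.2 Three Estimates

The proof of Theorem 4.1 rests on three estimates, proved in Appendix A. The first says that the scheduler cannot stockpile candidates. Each epoch produces $O(1)$ fresh processes in expectation, and their chances decay geometrically as later crews advance their clocks.

**Lemma 5.2 (Pending Alarms).** *For $1\le r\le R$,*
$$\sum_{p\,:\ t_p(9)\le T_{r+1},\ t_p(11)>T_r}\mathbb P[p\text{ timely}]\ \le\ 280.$$

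The second controls the factor $G_p$ in Lemma 4.4. Some levels have unusually many fresh processes, and we must rule out schedules that favor those levels. The reason none does is that higher levels are less crowded and have slower clocks.

**Lemma 5.3 (Crowded Levels).** *Let $E$ be the event that $p$ is timely, or the event that $p$ is early. Then $\mathbb E[G_p\mathbf 1_E]\le9\,\mathbb P[E]$.*

For the third, let $Y_r$ be the number of early processes with $t_p(11)\le T_r$, and let $\mu_r=\mathbb E[Y_r]$. When $\mu_r$ is large, a second moment argument shows that an early alarm probably exists, and the next crew probably finds it.

**Lemma 5.4 (Closing).** *If $1\le r<R$ and $\mu_r\ge1$, then* `done` *is set by time $T_{r+1}$, except with probability at most $2821/\mu_r$.*

### 5.3 Proof of the Sifter Bound

*Proof of Theorem 4.1.* The step bound is immediate, and Lemma 4.3 gives the sifter property. For $1\le r\le R$, put
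$$U_r=\sum_{p\,:\ t_p(9)\le T_{r+1}}G_p\,\mathbf 1[p\text{ timely}].$$
By Lemma 4.4, $K\le U_r$ whenever `done` is set by time $T_{r+1}$. Since $T_{R+1}=\infty$, we always have $K\le U_R$.

Apply Lemma 5.3 to each term of $U_r$. Then use (4.2) for the processes with $t_p(11)\le T_r$, and Lemma 5.2 for the rest. This gives
$$\mathbb E[U_r]\le 9\,(2\mu_r+280).\tag{5.3}$$

Next, $\mu_1=0$, since every $t_p(11)$ exceeds $T_1$. A process with $T_{r-1}<t_p(11)\le T_r$ appears in the sum of Lemma 5.2 for index $r-1$. Therefore $\mu_r\le\mu_{r-1}+280$ for $2\le r\le R$.

Let $r$ be the least index with $\mu_r\ge\sqrt z$, or $r=R$ if there is none. In both cases $\mu_r\le\sqrt z+280$. By (5.3) and Markov's inequality,
$$\mathbb P[U_r>z]\le\frac{18\sqrt z+7560}{z}\le\frac{7578}{\sqrt z}.$$
If $r=R$, we are finished. Otherwise $\mu_r\ge\sqrt z$, and Lemma 5.4 gives $\mathbb P[K>U_r]\le2821/\sqrt z$. The two bounds sum to less than $c_0/\sqrt z$. ∎

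## 6 Leader Election and Test-and-Set

### 6.1 Electing a Leader

The survivors finish with the knockout protocol of Figure 2, which is assembled from known parts. Line 1 is the sifter of Alistarh and Aspnes [2] with a fixed probability. Lines 2–5 are Lamport's splitter [19, 20]. Lines 6–7 are a two-flag handshake, as used by Alistarh and Ellen [4].

```
    for r = 1, 2, 3, ... do
 1    with probability 1/2:  coin[r] := 1
      otherwise:             if coin[r] then return lose
 2    last[r] := p
 3    if door[r] then return lose
 4    door[r] := 1
 5    if last[r] = p then
 6        stop[r] := 1
 7        if not pass[r] then return win
      else
 6'       pass[r] := 1
 7'       if stop[r] then return lose
```

**Figure 2.** The knockout protocol for process $p$. A full round takes seven steps.

**Lemma 6.1 (Knockout).** *Figure 2 is a leader election. Under an oblivious schedule with at most $z$ participants, the probability that some process begins round $r+1$ is at most $z\,(3/4)^{r-1}$, for every $r\ge1$.*

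*Proof.* Say that a process *stops* in a round if its test at line 5 succeeds. Suppose that $p$ stops and that $q$ writes `last[r]` after $p$ does. That write follows line 5 of $p$, so $q$ can only lose at line 3. Hence at most one process stops in each round.

If $p$ wins in round $r$, then every write to `pass[r]` follows its write to `stop[r]`. Every other process that reaches line 7' therefore loses, and nobody proceeds past round $r$. So there is at most one winner.

Suppose that all participants return, and let $r$ be the last round begun. The first process to execute line 1 in that round passes it, and so does the first to execute line 3. Thus some process reaches line 5. If nobody stopped, that process would read `stop[r]` $=0$ and go on to round $r+1$. So someone stops, and since it returns in round $r$, it wins.

For the time bound, let $M_r$ be the set of processes that execute line 1 of round $r$, and let $e_r=\max(|M_r|-1,0)$. The coins of earlier rounds determine $M_r$ and the order in which its members execute that line. Each member after the first loses there with probability at least $1/4$, namely when the first member writes and it reads. Hence $\mathbb E[e_{r+1}]\le\frac34\mathbb E[e_r]$, and $\mathbb P[e_r\ge1]\le z(3/4)^{r-1}$. A process that completes a round alone wins, so $e_r=0$ implies $M_{r+1}=\emptyset$. ∎

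Let **Elect** be the deadline sifter followed, for its survivors, by the knockout protocol.

**Theorem 6.2 (Constant-Time Leader Election).** ***Elect*** *is a leader election. Let $c_1=c_0+2$. For every oblivious schedule and every integer $r\ge1$,*
$$\mathbb P[\text{some process takes more than }13+7r\text{ steps}]\ \le\ c_1\,(3/4)^{r/3}.$$
*In particular, the expected maximum number of steps taken by any process is bounded by an absolute constant.*

*Proof.* Correctness follows from Lemmas 4.3 and 6.1. Put $z=(4/3)^{2r/3}$. By Theorem 4.1, $\mathbb P[K>z]\le c_0(3/4)^{r/3}$. Condition on any sifter coins for which $K\le z$. By Lemmas 3.1 and 6.1, round $r+1$ is begun with probability at most $z(3/4)^{r-1}=\frac43(3/4)^{r/3}$. Adding the two terms gives the tail bound, and summing over $r$ bounds the expectation. ∎

We have not optimized the constants. The shape of the tail is optimal: for every two-process test-and-set algorithm and every $t$, some oblivious schedule makes a process take at least $t$ steps with probability at least $4^{-t}$ [15].

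### 6.2 Test-and-Set in Any Context

A one-shot *test-and-set* object returns 0 to its first caller and 1 to all others. Any leader election yields a linearizable implementation by means of one extra bit [3, 16].

```
if gate then return 1
gate := 1
if Elect() = win then return 0 else return 1
```

Inside a larger program, an obliviously scheduled object need not see an oblivious pattern of calls. One call may return, and its result may decide whether another process makes a call. The object's coins could then leak into its own schedule. The gate prevents this leak.

**Theorem 6.3 (Composition).** *Consider any randomized program that uses registers and any number of instances of this object, each with its own registers and coins. Fix an oblivious schedule and an integer $r\ge1$.*

1. *For each instance, some call takes more than $15+7r$ steps with probability at most $c_1(3/4)^{r/3}$.*
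2. *The same bound holds for each individual call, conditioned on the execution up to and including its first step.*

*Proof.* Fix an instance. If its gate is never written, each call takes at most one step. Otherwise, condition on the execution up to and including the first write to the gate. No coin of the instance has yet been drawn. The set $A$ of processes that read 0 from the gate is now fixed, and all other calls read the gate and return.

Each member of $A$ spends its subsequent schedule entries on this call until it returns. Restrict the rest of the schedule to $A$, and delete the entries used for outstanding writes to the gate. The result is a fixed schedule under which **Elect** runs with fresh coins. Theorem 6.2 gives (1).

For (2), a call that reads 1 takes one step. A call that reads 0 does so before the first write to the gate, so the conditioning above refines the conditioning in the statement. ∎

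**Corollary 6.4.** *Suppose that a deterministic algorithm uses registers and one-shot test-and-set objects, and that each process performs at most $S$ operations in every execution. Then the algorithm can be run on registers alone, with $O(S)$ expected steps for each process under every oblivious schedule.*

*Proof.* By linearizability, each process still begins at most $S$ operations. By Theorem 6.3(2), each operation that it begins takes $O(1)$ expected steps. ∎

### 6.3 Optimal Space

Test-and-set for $n$ processes requires $\Omega(\log n)$ registers [14, 21]. That many suffice for constant time.

**Theorem 6.5 (Optimal Time and Space).** *For each $n\ge2$, there is a linearizable one-shot test-and-set for processes $1,\dots,n$ that uses $O(\log n)$ registers of $O(\log n)$ bits. Under every oblivious schedule, its expected maximum number of steps is $O(1)$.*

As a rarely used fallback, we take the object of Giakkoupis, Helmi, Higham, and Woelfel [13, Theorem 3]. It implements test-and-set from $\Theta(\log n)$ registers of $\Theta(\log n)$ bits. Under every oblivious schedule, its maximum number of steps is $O(\log^* n)$ in expectation.

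*Proof.* Let $\ell=\lceil\log_2 n\rceil$ and $L=\lceil\sqrt\ell\,\rceil$. After the gate, processes run three stages, to which we apply Lemma 3.1 in turn.

*Stage 1.* Run the sifter of Section 2.1 with levels capped at $\ell$. A process of the highest level survives. Each level below $\ell$ has at most two survivors in expectation, and level $\ell$ has at most $n2^{1-\ell}\le2$. So the number $K_0$ of survivors satisfies $\mathbb E[K_0]\le2\ell$.

*Stage 2.* Run Figure 1 with two changes. A process with $x>L$ or $d>L$ is *exceptional* and survives at once. A process with $y>L$ or $j>L$ idles through lines 2–8. This stage uses $O(L^2)=O(\ell)$ registers.

Suppose that no process is exceptional. In the unmodified sifter, a helper with $y>L$ or $j>L$ would then see no alarm. It could write only its own tick, which only other such helpers read. So the two versions return the same results. The modified protocol is therefore a sifter, and its number $K$ of survivors satisfies
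$$\mathbb P[K>z]\le \frac{c_0}{\sqrt z}+\mathbb P[K_0>z\text{ and some process is exceptional}].$$
The last probability is at most $2\ell/z$ by Markov's inequality, and at most $4\ell\,2^{-L}$ by a union bound. It is thus at most their geometric mean, $\sqrt8\,\ell\,2^{-L/2}/\sqrt z$. Since $\ell\le L^2$, we obtain $\mathbb P[K>z]=O(1/\sqrt z)$, uniformly in $n$.

*Stage 3.* Run $\ell$ rounds of Figure 2. A process that completes them without returning calls the fallback, and wins if it receives 0. A win in one of the $\ell$ rounds prevents everyone from reaching the fallback. If nobody reaches it and all return, the proof of Lemma 6.1 gives a winner. So this stage is a leader election.

As in Theorem 6.2, some process goes beyond round $r\le\ell$ with probability $O((3/4)^{r/3})$. The rounds therefore contribute $O(1)$ to the expected maximum, and the fallback contributes $O((3/4)^{\ell/3}\log^* n)=O(1)$. ∎

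## 7 Related Work

The closest work is that of Giakkoupis and Woelfel [14, 15], which builds on the sifting technique of Alistarh and Aspnes [2]. Lines 1 and 10 of Figure 1 are their group election. They also give a sifter with $O(1)$ expected survivors, but it takes $O(\log\log k)$ steps. Their $O(\log^* k)$ bound holds against a *location-oblivious* adversary, which sees past coins. Our analysis does not extend to that adversary, because levels and deadlines must stay hidden.

Alistarh and Ellen [4] recently gave a deterministic obstruction-free election in which a process running *alone* finishes in constantly many steps. It gives no time bound under contention. Known super-constant lower bounds on steps restrict contention. For example, $\Omega(\log n/(\log\log n+\log Q))$ steps are needed if at most $Q$ distinct values can be poised to be written to one register, even against an oblivious adversary [4, 5]. Our registers `last[r]` hold identifiers and so escape this bound. The bound also shows that the register width in Theorem 6.5 is asymptotically optimal.

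Hiding a threshold from an adversary is an old idea. Varghese and Lynch [22] use a random threshold for coordinated attack, and a geometrically distributed secret round appears in fair two-party computation [17]. Those protocols come with rounds against which to measure the threshold. Here a process has only constantly many steps, and the clocks run by the crowd supply the rounds.

Chen et al. [9] observe that a random choice stays private when its branches consume equally many schedule entries. That principle explains the `idle` instructions in Figure 1, and their analysis of leaks motivates Theorem 6.3. Their logic is sequential, and our proofs are not derivations in it. Substituting linearizable implementations for atomic objects can change the outcome distribution of a randomized program, even under an oblivious adversary [11]. Theorem 6.3 accordingly concerns only running time.

Oblivious scheduling has also been studied for consensus, from Chor, Israeli, and Li [10] to the $O(\log\log n)$ binary protocol of Aspnes [6] and the tail lower bounds of Attiya and Censor-Hillel [8]. Our algorithm does not solve consensus: a process that loses at line 10 learns no identifier or value.

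## 8 Conclusion

Against an oblivious adversary, leader election from multi-writer registers takes $\Theta(1)$ expected steps, and $\Theta(\log n)$ registers suffice to achieve this. The algorithm uses obliviousness twice. The scheduler cannot aim at a deadline it does not know, and it cannot advance a candidate without also advancing the crowd that runs the clocks.

It remains open whether constant time is possible against a location-oblivious adversary. The deadline sifter may also serve as a benchmark for concurrent extensions of the logic of [9]. Its code is loop-free, but its analysis combines private randomness with negative correlation among arbitrarily many processes.

# Appendix

## A Proofs of the Three Estimates

### A.1 Elementary Bounds

Write $\alpha_x=2^{-x-1}$ for the probability that a process is a starter of clock $x$. Write $h(i)=\frac13(\frac34)^i$ for the mass function of $\mathrm{Geo}(1/4)$. A process helps with tick $(x,j)$ with probability $h(x)h(j)$. Summing geometric series gives
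$$\sum_{i\ge1}\frac{2^{-i}}{h(i)}=6,\qquad\sum_{i\ge1}\frac{2^{-i}}{h(i)^2}=72.\tag{A.1}$$
For $0<\eta\le1$ and $m\ge1$,
$$(1-\eta)^m\le e^{-\eta m}\le\min\left\{\frac1{e\eta m},\ \frac4{(e\eta m)^2}\right\}.\tag{A.2}$$

**Lemma A.1 (Clocks Start).** *For every participant $p$ and every $1\le i\le R$, $\ \mathbb P[C(x_p,0)>T_i]\le4/N_i$.*

*Proof.* At least $N_i-1$ other processes start by time $T_i$, and the event requires that none has level $x_p+1$. Its probability is therefore at most
$$\sum_{x\ge1}2\alpha_x(1-\alpha_x)^{N_i-1}
\le4\sum_{x\ge1}\int_{\alpha_x/2}^{\alpha_x}(1-u)^{N_i-1}\,du
\le4\int_0^1(1-u)^{N_i-1}\,du=\frac4{N_i}.\qquad∎$$

### A.2 Pending Alarms

*Proof of Lemma 5.2.* Every $p$ in the sum belongs to some $Q_i$ with $i\le r$. Put $v=\lceil(r-i)/2\rceil$ and $w=\lfloor(r-i)/2\rfloor$. If $p$ is timely, then $C(x_p,0)>T_i$ and $C(x_p,d_p)>T_r$. We claim that one of the following events then occurs.

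- **(a)** $C(x_p,0)>T_{i+v}$.
- **(b)** $C(x_p,0)>T_i$ and $d_p>w$.
- **(c)** For some $1\le j\le w$, no $q\in H_{i+v+j}$ has $(y_q,j_q)=(x_p,j)$.

Indeed, suppose that (a) and (c) fail. Members of $H_{i+v+j}$ execute line 2 after $T_{i+v+j-1}$ and line 8 by $T_{i+v+j}$. So (4.1) and induction give $C(x_p,j)\le T_{i+v+j}\le T_r$ for $0\le j\le w$. Since $C(x_p,d_p)>T_r$, we get $d_p>w$, which is (b).

By Lemma A.1 and (5.1), event (a) has probability at most $4\cdot2^{-v}/N_i$. By Lemma A.1 and (C2), event (b) has probability at most $4\cdot2^{-w}/N_i$.

For (c), the crew $H_{i+v+j}$ has at least $2^{v+j-1}N_i$ members, and their helping choices are independent of $x_p$. By (A.2) and (A.1), the probability of (c) is at most
$$\sum_{x\ge1}\sum_{j\ge1}\frac{2^{-x}}{e\,h(x)h(j)\,2^{v+j-1}N_i}
=\frac{72}{e}\cdot\frac{2^{-v}}{N_i}\le\frac{27\cdot2^{-v}}{N_i}.$$

Since $v\ge w$, we conclude that $\mathbb P[p\text{ timely}]\le35\cdot2^{-w}/N_i$. By (5.2), the whole sum is at most
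$$\sum_{i=1}^r70\cdot2^{-\lfloor(r-i)/2\rfloor}\le280.\qquad∎$$

### A.3 Crowded Levels

*Proof of Lemma 5.3.* List the participants other than $p$ in the order of their first steps. Extend the list with infinitely many fictitious processes, which start at time $\infty$ and have independent $\mathrm{Geo}(1/2)$ levels. Let $M$ be the number of entries before the first entry of level $x_p+1$. Let $\theta_m$ be the start time of entry $m+1$, so that $C(x_p,0)=\theta_M$. Define
$$\rho(x,m)=\mathbb P[x_p=x,\ M=m]=2\alpha_x^2(1-\alpha_x)^m,\qquad
g(x,m)=\mathbb P[E\mid x_p=x,\ M=m].$$

*Higher clocks are slower.* Fix $x$ and $m$. Give each participant $q$ the label $j_q$ if $y_q=x$, and no label otherwise. The labels are independent of one another and of all levels and deadlines, and label $j$ has probability $h(x)h(j)$.

Given $x_p=x$ and $M=m$, the indicator of $E$ is a function of $\theta_m$, $d_p$, and the labels. By (4.1), it is the same function for every $x$. By (C3), erasing labels cannot decrease it. Erasing each label independently with probability $1/4$ turns the label distribution for $x$ into the one for $x+1$. Hence
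$$g(x,m)\le g(x+1,m).\tag{A.3}$$

*Shifting one level up.* Write $\alpha=\alpha_x\le\frac14$. Since $1-\alpha\le(1-\alpha/2)^2$,
$$\frac{\rho(x,m)}{\rho(x+1,m)}=4\left(\frac{1-\alpha}{1-\alpha/2}\right)^m\le4e^{-\alpha m/2}.$$
Using $ue^{-u/2}\le2/e$, we obtain
$$\rho(x,m)\,\frac{2\alpha m}{1-\alpha}\ \le\ \frac{32}{3}\,\alpha m\,e^{-\alpha m/2}\,\rho(x+1,m)\ \le\ 8\,\rho(x+1,m).\tag{A.4}$$

*Counting.* A fresh process of level $x_p$ other than $p$ starts before $C(x_p,0)$, so it is among the first $M$ entries. Given $x_p=x$ and $M=m$, each of those entries has level $x$ with probability $2\alpha_x/(1-\alpha_x)$, independently of $E$. By (A.3) and (A.4),
$$
\mathbb E[(G_p-1)\mathbf 1_E]
\le\sum_{x,m}\rho(x,m)\,\frac{2\alpha_xm}{1-\alpha_x}\,g(x,m)
\le8\sum_{x,m}\rho(x+1,m)\,g(x+1,m)
\le8\,\mathbb P[E].\qquad∎
$$

### A.4 A Correlation Inequality

Different clocks compete for the same starters and helpers, so they are negatively correlated. The next lemma is a form of the negative association of balls in bins [12]. We include its short proof.

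Let $\omega_1,\dots,\omega_m$ be independent discrete random variables, and let $A_1,\dots,A_m$ be sets of values. Call a bounded function $f(\omega_1,\dots,\omega_m)$ *$A$-averse* if the following holds for each $i$ and each setting of the other coordinates. The function takes a single value for all $\omega_i\notin A_i$, and no larger value for $\omega_i\in A_i$.

**Lemma A.2.** *If $f$ is $A$-averse, $g$ is $B$-averse, and $A_i\cap B_i=\emptyset$ for all $i$, then $\mathbb E[fg]\le\mathbb E[f]\,\mathbb E[g]$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Fix the first $m-1$ coordinates. As functions of $\omega_m$, write $f=f_0-\varphi$ and $g=g_0-\psi$. Here $f_0,g_0$ are constants, and $\varphi,\psi\ge0$ are supported on $A_m$ and $B_m$ respectively. Since $\varphi\psi=0$, the covariance of $f$ and $g$ over $\omega_m$ is $-\mathbb E[\varphi]\,\mathbb E[\psi]\le0$.

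Thus $\mathbb E[fg]\le\mathbb E[\bar f\bar g]$, where the bars denote averaging over $\omega_m$. Averaging preserves averseness in the other coordinates, so the induction hypothesis applies to $\bar f$ and $\bar g$. ∎

### A.5 Closing

*Proof of Lemma 5.4.* Write $Y=Y_r$ and $\mu=\mu_r$. In this proof, $p$ and $p'$ range over the processes whose eleventh occurrence is at or before $T_r$. Let
$$\pi(p,x)=\mathbb P[x_p=x,\ p\text{ early}],\qquad\pi_x=\sum_p\pi(p,x).$$
Then $\sum_x\pi_x=\mu$. Moreover $\pi_x\le2$. Indeed, a fresh process of level $x$ starts before every process of level $x+1$, and level $x$ is twice as likely as level $x+1$.

We bound $\mathbb E[Y^2]$ by counting ordered pairs of early processes.

*Equal levels.* By Lemma 5.3, these pairs, including those with $p=p'$, contribute at most
$$\sum_p\mathbb E\big[G_p\mathbf 1[p\text{ early}]\big]\le9\mu.$$

*Different levels.* Fix $p\ne p'$ and $x\ne x'$, and condition on $(x_p,d_p)=(x,d)$ and $(x_{p'},d_{p'})=(x',d')$. Let $f$ indicate that $p$ is early when $p'$ is disregarded as a starter in (4.1). Define $f'$ symmetrically. By (C3), $f$ and $f'$ are at least the true indicators.

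Both are functions of the following independent variables: the levels $x_q$ for $q\notin\{p,p'\}$, and the pairs $(y_q,j_q)$ for all $q$. By (C3), $f$ is averse with respect to the sets $\{x_q=x+1\}$ and $\{y_q=x\}$. The same holds for $f'$ with $x'$ in place of $x$. The corresponding sets are disjoint, so Lemma A.2 gives $\mathbb E[ff']\le\mathbb E[f]\,\mathbb E[f']$.

Now drop the conditioning on $p'$. The true indicator for $p$ equals $f$ whenever $x_{p'}\ne x+1$, and $f$ does not depend on $x_{p'}$. Hence
$$(1-\alpha_x)\,\mathbb E[f]\le\mathbb P[p\text{ early}\mid x_p=x,\ d_p=d],$$
and likewise for $f'$. Averaging over $d$ and $d'$ gives
$$\mathbb P[x_p=x,\ x_{p'}=x',\ p\text{ and }p'\text{ early}]\le\frac{\pi(p,x)}{1-\alpha_x}\cdot\frac{\pi(p',x')}{1-\alpha_{x'}}.$$
These pairs therefore contribute at most
$$\Big(\sum_x\frac{\pi_x}{1-\alpha_x}\Big)^2
=\Big(\mu+\sum_x\frac{\pi_x\alpha_x}{1-\alpha_x}\Big)^2
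\le\Big(\mu+\frac43\Big)^2,$$
where we used $\pi_x\le2$, $\alpha_x\le\frac14$, and $\sum_x\alpha_x=\frac12$.

*An early alarm exists.* Combining the two cases, and using $\mu\ge1$,
$$\mathrm{Var}(Y)\le9\mu+\tfrac83\mu+\tfrac{16}9\le14\mu.$$
By Chebyshev's inequality, $\mathbb P[Y=0]\le14/\mu$.

*The next crew finds it.* Say that $p$ is *missed* if no $q\in H_{r+1}$ has $(y_q,j_q)=(x_p,d_p)$. There are at most $N_r$ processes $p$ under consideration, so $\mu\le N_r$. Also $|H_{r+1}|=N_r$. By (A.2) and (A.1), some $p$ is missed with probability at most
$$N_r\sum_{x,d\ge1}2^{-x-d}\big(1-h(x)h(d)\big)^{N_r}
\le\frac{4\cdot72^2}{e^2N_r}\le\frac{2807}{\mu}.$$

Finally, suppose that $Y\ge1$ and that no process is missed. Then some early $p$ has a helper $q\in H_{r+1}$ with $(y_q,j_q)=(x_p,d_p)$. This helper satisfies $t_q(1)>T_r\ge t_p(11)$ and $t_q(8)\le T_{r+1}$. By Lemma 4.5, `done` is set by time $T_{r+1}$. The total failure probability is at most $(14+2807)/\mu=2821/\mu$. ∎
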